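\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Time in Deep Drawdown Relative to Several Benchmarks:\\
A Double-Exponential Law in the Replicable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a frictionless market with constant coefficients, we minimize the discounted or long-run fraction of time during which the log-drawdown relative to at least one of $N$ benchmarks exceeds $\ell$. With one replicable benchmark the minimum is zero. With $N\ge2$ distinct replicable benchmarks we prove that it equals $\exp\{-(\tau+o(1))e^{\ell}\}$ as $\ell\to\infty$, where $\tau$ is the blow-up time of an explicit Lotka--Volterra system. Here the constraints must allow a small tilt towards the growth optimal portfolio and, for the long-run criterion, no benchmark may be growth optimal. Bounds of the same order hold for bounded, uniformly nondegenerate random coefficients. For non-replicable benchmarks and compact constraints, the minimum is instead within a constant factor of its value for the hardest single benchmark. Finally, limits $\ell_1,\ell_2$ relative to two distinct replicable benchmarks can be guaranteed only up to a finite accumulated tracking variance, which is asymptotic to $2\ell_1\ell_2$ for small limits.
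\end{abstract}

\section{Introduction}

A professional investor rarely answers to a single benchmark. Clients object when a fund falls behind its index, and they also object when it falls behind cash. The two demands conflict. Holding the index removes the first drawdown and leaves the second unprotected, while holding cash does the opposite.

The theory of drawdown control treats one reference asset at a time. If that asset is traded, a drawdown limit can be respected forever, and the portfolios that do so are well understood; see Grossman and Zhou~\cite{GZ}, Cvitani\'c and Karatzas~\cite{CK}, Cherny and Ob\l\'oj~\cite{CO}, and Kardaras, Ob\l\'oj and Platen~\cite{KOP}. If breaches are unavoidable, one can minimize the time spent in breach, as in Bayraktar and Young~\cite{BY}, Angoshtari, Bayraktar and Young~\cite{ABY}, and Brinker~\cite{Br}. Sekine and Wunsch~\cite{SW} posed this problem for the drawdown relative to a non-replicable benchmark and reduced it to a scalar differential equation. Their revised version~\cite{SW2} also settles strong solvability of the optimal dynamics and the long-run problem. It notes that the value is zero when the benchmark is replicable. Two benchmarks appear in Al-Aradi and Jaimungal~\cite{AJ}, with a tracking penalty in place of drawdowns.

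We study the criterion of Sekine and Wunsch for $N$ benchmarks. The state is then an $N$-dimensional reflected process whose volatility is controlled and may degenerate. Several replicable benchmarks turn out to behave neither like one replicable benchmark nor like a non-replicable one: the minimal time in drawdown is positive, but doubly exponentially small in the threshold.

The closest results known to us come from online learning, where relative log-drawdown corresponds to adaptive regret~\cite{HS}. Adamskiy, Koolen, Chernov and Vovk~\cite{AKCV} proved that the Fixed Share rule of Herbster and Warmuth~\cite{HW} is worst-case optimal in discrete time with arbitrary returns. Its regret is logarithmic in the horizon, so a guaranteed horizon of order $e^\ell$ is to be expected. That theory does not determine how improbable a breach can be made in a given market. This question is delicate, since shifting $\ell$ by a constant multiplies the logarithm of the answer by a constant.

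We prove four results.
\begin{enumerate}
\item For replicable benchmarks we find the exact double-exponential rate as $\ell\to\infty$ (Theorem~\ref{t:main}). We assume that a small tilt towards the growth optimal portfolio is allowed and, in the long-run case, that this portfolio is not a benchmark.
\item We obtain two-sided bounds for bounded, uniformly nondegenerate random coefficients, together with an explicit feedback rule (Theorem~\ref{t:random}). Neither completeness nor a Markov property is needed.
\item For non-replicable benchmarks and compact constraints, one strategy attains all the single-benchmark optima up to a constant factor (Theorem~\ref{t:nonrep}).
\item For replicable benchmarks we determine asymptotically how long the limits can be guaranteed, for large limits and, when $N=2$, for small ones (Theorem~\ref{t:horizon}).
\end{enumerate}

Several tools are borrowed. Trading so that a potential has no martingale part is in the spirit of Blackwell~\cite{Bl}, and the rebalancing gain from an exponent below one is that of diversity weighting~\cite{Fe}. Our lower bound treats a conditional failure probability as a state variable, as in quantile hedging~\cite{FL,BET}. Its charge for an unknown switching time is akin to Merhav's bound in source coding~\cite{Me}. The third result uses a state-dependent version of Fixed Share. The fourth uses the link between control and curvature flow~\cite{ST,KS}.

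Sections 2 and 3 describe the model and the problems. Section 4 states the theorems, and Section 5 evaluates them in an example. The appendices contain the proofs.

\section{Model Setup}

Let $W$ be an $m$-dimensional Brownian motion on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\P)$ with the usual conditions. We write $\E_t$ and $\P_t$ for conditioning on $\mathcal F_t$.

\subsection{Financial Market}

There are a bank account with rate $r$ and $n$ risky assets with
\[
\d S_t=\mathrm{diag}(S_t)(\mu\d t+\sigma\d W_t),
\]
where $\sigma\in\R^{n\times m}$ has rank $n$. Put $\pi^*:=(\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1)$ and $\lambda:=\sigma^\top\pi^*$.

Let $K\subset\R^n$ be nonempty, closed and convex. A strategy $\pi$ is \emph{admissible} if it is progressively measurable, $K$-valued and locally square integrable in time. Its wealth $V>0$ satisfies
\[
\d V_t/V_t=(r+\pi_t^\top\sigma\lambda)\d t+\pi_t^\top\sigma\d W_t .
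\]
The wealth $G$ of $\pi^*$ is the growth optimal portfolio. We do not require $\pi^*\in K$.

\subsection{Benchmarks and Drawdowns}

The benchmarks satisfy $\d B^i_t/B^i_t=\mu_{B^i}\d t+\sigma_{B^i}^\top\d W_t$ for $i=1,\dots,N$, with constant coefficients. Define
\[
L^i_t:=\log\frac{V_t}{B^i_t},\qquad \bar L^i_t:=\max_{s\le t}L^i_s,\qquad X^i_t:=\bar L^i_t-L^i_t .
\]
Thus $X^i$ is the log-drawdown relative to $B^i$, and $X^i_0=0$. We have $\d L^i_t=a_i(\pi_t)^\top\d W_t+b_i(\pi_t)\d t$, where
\[
a_i(\pi):=\sigma^\top\pi-\sigma_{B^i},\qquad
b_i(\pi):=r+\pi^\top\sigma\lambda-\tfrac12|\sigma^\top\pi|^2-\mu_{B^i}+\tfrac12|\sigma_{B^i}|^2 .
\]
As in \cite{SW}, $B^i$ is \emph{non-replicable} if $\sigma_{B^i}\notin\sigma^\top K$. We call it \emph{replicable} if it is the wealth of a constant portfolio $\pi^i\in K$.

\subsection{Replicable Benchmarks}

\begin{ass}\label{a:rep}
$N\ge2$, and the benchmarks are replicated by distinct portfolios $\pi^1,\dots,\pi^N\in K$.
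\end{ass}

The basic example is cash together with a traded index. Put
\[
\hat V:=V/G,\qquad \hat B^i:=B^i/G,\qquad \xi:=\sigma^\top(\pi-\pi^*),\qquad \xi_i:=\sigma^\top(\pi^i-\pi^*).
\]
It\^o's formula gives
\begin{gather}
\d\hat V=\hat V\xi^\top\d W,\qquad \d\hat B^i=\hat B^i\xi_i^\top\d W,\label{e:hat}\\
\d X^i=(\xi_i-\xi)^\top(\d W-\xi\d t)-\tfrac12|\xi_i-\xi|^2\d t+\d\bar L^i.\label{e:X}
\end{gather}
In particular, $\hat V$ is a supermartingale. The market will enter only through
\[
d_{ij}:=\tfrac12|\xi_i-\xi_j|^2,\qquad h_i:=\tfrac12|\xi_i|^2 .
\]
Here $2d_{ij}$ is the tracking variance between two benchmarks per unit time, and $h_i$ is the amount by which the growth rate of $B^i$ falls short of that of $G$.

\section{Optimization Problems and an Associated ODE}

\subsection{Main Optimization Problem}

For a jointly measurable family of events $(A_t)$, set
\[
\J_\delta[A]:=\delta\int_0^\infty e^{-\delta t}\P(A_t)\d t\quad(\delta>0),\qquad
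\J_0[A]:=\limsup_{T\to\infty}\frac1T\int_0^T\P(A_t)\d t .
\]
Given thresholds $\ell_1,\dots,\ell_N>0$, let $\mathcal D_t:=\{X^i_t>\ell_i\text{ for some }i\}$. We study
\[
U_\delta:=\inf_{\pi\text{ admissible}}\J_\delta[\mathcal D],\qquad\delta\ge0 .
\]
For $N=1$ these are the problems of \cite{SW,SW2}, started at a relative peak and normalized to take values in $[0,1]$.

We also consider the \emph{guaranteed horizon} $T^*$. It is the supremum of those $T$ for which some admissible strategy has, almost surely, $X^i_t\le\ell_i$ for all $i$ and all $t\le T$.

For asymptotic statements we fix $c\in(0,\infty)^N$ and take
\begin{equation}\label{e:thr}
\ell_i=\ell-\log c_i,\qquad \ell\to\infty .
\end{equation}
A common threshold corresponds to $c=\mathbf 1$.

\subsection{A Lotka--Volterra System}

Let $d=(d_{ij})$ be symmetric, with zero diagonal and positive off-diagonal entries, and let $g\in(0,\infty)^N$. Denote by $\tau(d,g)$ the blow-up time of
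\begin{equation}\label{e:LV}
g_i\,u_i'=u_i\sum_{j}d_{ij}u_j,\qquad u_i(0)=c_i,\qquad i=1,\dots,N.
\end{equation}
By Lemma~\ref{l:ode}, $0<\tau(d,g)<\infty$ when $N\ge2$. For $N=2$,
\begin{equation}\label{e:tau2}
\tau(d,g)=\frac{g_1g_2}{d_{12}}\cdot\frac{\log(c_1g_1)-\log(c_2g_2)}{c_1g_1-c_2g_2},
\end{equation}
where the last fraction is read as $1/(c_1g_1)$ if $c_1g_1=c_2g_2$. We write $\delta+h$ for the vector $(\delta+h_i)_i$.

\section{Main Results}

\subsection{Results for Replicable Benchmarks}

\begin{ass}\label{a:tilt}
There is $t\in(0,1]$ such that $(1-t)\pi^i+t\pi^*\in K$ for all $i$.
\end{ass}

This holds if $\pi^*\in K$, or if every $\pi^i$ is an interior point of $K$.

\begin{thm}[Double-exponential law]\label{t:main}
Let Assumptions~\ref{a:rep} and~\ref{a:tilt} hold, and let $\delta\ge0$. If $\delta=0$, suppose also that $\pi^i\ne\pi^*$ for all $i$. Then, for the thresholds \eqref{e:thr},
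\[
\lim_{\ell\to\infty}e^{-\ell}\log\frac1{U_\delta}=\tau(d,\delta+h).
\]
If $\delta>0$ and only Assumption~\ref{a:rep} holds, all limit points of $e^{-\ell}\log(1/U_\delta)$ lie in $[\tau(d,\delta\mathbf 1),\tau(d,\delta+h)]$.
\end{thm}

The proof is in Appendix~\ref{s:main}.

\begin{rem}[Interpretation of the system]
The following picture is heuristic, but it guides both halves of the proof. Let $P_i(\phi)$ be the least value of $e^{-X^i}$ that is compatible with a breach probability of $e^{-\phi}$. Thus $P_i(0)=e^{-\ell_i}$. A period of length $s$ in which $B^i$ looks growth optimal has discounted probability about $e^{-(\delta+h_i)s}$, so it lowers $\phi$ by $(\delta+h_i)s$.

During that period the investor must insure against some $B^j$ taking the lead at an unknown time. The insurance is a lookback exchange option, and it costs a fraction $d_{ij}P_js$ of wealth. Hence $(\delta+h_i)P_i'=P_i\sum_jd_{ij}P_j$. Larger reserves are dearer to insure, and the required reserves explode at $\phi=\tau e^\ell$.
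\end{rem}

\begin{rem}[A growth optimal benchmark]
The extra hypothesis for $\delta=0$ cannot be dropped. Suppose $\pi^1=\pi^*$. For $j\ne1$, the drawdown $Y^j$ of $G$ relative to $B^j$ is an ergodic reflected Brownian motion with standard exponential stationary law. Holding $G$ therefore gives $U_0\le\sum_{j\ne1}e^{-\ell_j}$.

Conversely, $\hat V$ converges almost surely for every strategy. If the limit is zero, then $X^1_t\to\infty$. Otherwise $X^2_t\ge Y^2_t-1$ for all large $t$. Fatou's lemma gives $U_0\ge e^{-\ell_2-1}$, so the decay is only exponential.
\end{rem}

\subsection{Results for Random Coefficients and the Feedback Rule}\label{s:rule}

Theorem~\ref{t:main} follows from a more general statement. Let $N\ge2$, and let $G,B^1,\dots,B^N$ be positive continuous semimartingales. Suppose that $\hat B^i=B^i/G$ satisfies \eqref{e:hat} with progressively measurable $\xi_i$, and that
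\begin{equation}\label{e:bounds}
\underline d_{ij}\le\tfrac12|\xi_i-\xi_j|^2\le\overline d_{ij},\qquad
0\le\underline h_i\le\tfrac12|\xi_i|^2\le\overline h_i .
\end{equation}
The bounds are constants, and the matrices $\underline d,\overline d$ are as in Section 3.2.

\begin{thm}\label{t:random}
Assume \eqref{e:bounds}, let $\delta\ge0$, and take the thresholds \eqref{e:thr}.

\smallskip\noindent{\rm(1)} Suppose $\delta+\overline h_i>0$ for all $i$, and let $\theta>\tau(\underline d,\delta+\overline h)$. For all large $\ell$, every positive continuous process $V$ for which $V/G$ is a supermartingale satisfies
\[
\J_\delta[\mathcal D]\ge\exp(-\theta e^\ell).
\]

\noindent{\rm(2)} Let $\chi\in\{0,1\}$, suppose $\delta+\chi\underline h_i>0$ for all $i$, and let $0<\theta<\tau(\overline d,\delta+\chi\underline h)$. For all large $\ell$, some long-only self-financing portfolio of $B^1,\dots,B^N,G$, with weight at most $C\chi e^{-\ell}$ on $G$, satisfies
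\[
\J_\delta[\mathcal D]\le\exp(-\theta e^\ell).
\]
The constant $C$ and the required size of $\ell$ depend only on $\theta,\delta,c$ and the bounds in \eqref{e:bounds}.
\end{thm}

The two parts are proved in Appendices~\ref{s:lower} and~\ref{s:upper}.

We now describe the portfolio in (2). Put $g:=\delta+\chi\underline h$ and fix $\theta'\in(\theta,\tau(\overline d,g))$. Consider
\begin{equation}\label{e:y}
(g_i-\ve)\,y_i'=-y_i\Bigl(\ve+\sum_j\overline d_{ij}y_j\Bigr),\qquad y_i(\theta')=(1+\ve)c_i .
\end{equation}
For $\ve=0$ this is \eqref{e:LV} in reversed time. By continuous dependence, we can fix $\ve\in(0,\min_ig_i)$ so that the solution exists on $[0,\theta']$. It is positive and decreasing, so it extends to $[0,\infty)$. Set
\[
\alpha:=e^{-\ell},\qquad\beta:=1-\ell^{-2},\qquad p_i(z):=\alpha y_i(\alpha z),\qquad \psi(x):=e^{\beta x}-1-\beta x .
\]
Let $Z\ge0$ start at $0$ and be reflected there by a nondecreasing process $\Lambda$:
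\begin{equation}\label{e:Z}
\d Z=\chi\d\log\hat V+(\delta-\ve)\d t+\d\Lambda .
\end{equation}
Define
\[
\Psi:=\sum_ip_i(Z)\psi(X^i),\quad q_i:=p_i(Z)\psi'(X^i),\quad q:=\sum_iq_i,\quad \kappa:=-\sum_ip_i'(Z)\psi(X^i).
\]
Take a smooth $\varrho:\R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. The fraction $1-\varrho(\Psi)$ of wealth is held in $B^1$. The rest is divided in the proportions
\begin{equation}\label{e:rule}
\frac{q_i}{q+\chi\kappa}\ \text{ in }B^i,\qquad \frac{\chi\kappa}{q+\chi\kappa}\ \text{ in }G .
\end{equation}

\begin{rem}[Portfolio management interpretation]
Rule \eqref{e:rule} holds each benchmark roughly in proportion to the fund's shortfall from the corresponding high-water mark, weighted by $p_i(Z)$. For $\chi=1$, the clock $Z$ runs back when $G$ outperforms the fund by enough. The position in $G$ is only of order $e^{-\ell}$, but its gains pay for the insurance. It accounts for the terms $h_i$ in the rate.
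\end{rem}

\subsection{Results for Non-Replicable Benchmarks}

We return to constant coefficients. Let $K$ be compact and let every benchmark be non-replicable. Write $U^i_\delta(\ell):=\inf_\pi\J_\delta[X^i>\ell]$ for the single-benchmark values, and put
\begin{equation}\label{e:gamma}
\gamma_i:=\max_{\pi\in K}\frac{b_i(\pi)+\sqrt{b_i(\pi)^2+2\delta|a_i(\pi)|^2}}{|a_i(\pi)|^2}.
\end{equation}
We have $\gamma_i>0$ unless $\delta=0$ and $\max_Kb_i\le0$. In that case $U_0=U_0^i=1$ by \cite{SW2}.

\begin{thm}\label{t:nonrep}
In this setting, let $\delta\ge0$ and suppose that all $\gamma_i>0$. There are a constant $C$ and one admissible strategy such that
\[
\J_\delta[X^i>\ell]\le Ce^{-\gamma_i\ell}\le C^2\,U^i_\delta(\ell)\qquad\text{for all $i$ and all $\ell>0$.}
\]
Consequently, for all thresholds,
\[
\max_iU^i_\delta(\ell_i)\le U_\delta\le NC^2\max_iU^i_\delta(\ell_i).
\]
\end{thm}

The proof is in Appendix~\ref{s:nonrep}.

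\subsection{Results for Guaranteed Limits}

\begin{thm}\label{t:horizon}
Let Assumption~\ref{a:rep} hold.

\smallskip\noindent{\rm(1)} For all thresholds, $T^*<\infty$ and $U_\delta>0$ for every $\delta\ge0$. For the thresholds \eqref{e:thr},
\[
\lim_{\ell\to\infty}e^{-\ell}\,T^*=\tau(d,\mathbf 1).
\]

\noindent{\rm(2)} If $N=2$ and $\ell_+:=\max(\ell_1,\ell_2)<1$, then
\[
\ell_1\ell_2\ \le\ d_{12}T^*\ \le\ \ell_1\ell_2\Bigl(\frac{2}{1+\sqrt{1-\ell_+}}\Bigr)^2 .
\]
\end{thm}

The proof is in Appendix~\ref{s:horizon}. By (1), no portfolio in this market respects forever both a drawdown limit relative to cash and one relative to a traded risky asset, however generous the limits are. The product $\ell_1\ell_2$ in (2) is an area, which a curvature flow removes at constant speed.

\section{Numerical Illustration}

We use the traded asset of the example in \cite{SW}: $r=0.01$, drift $0.09$, volatility $0.18$ and $K=[0,2]$. The benchmarks are cash and this asset, with a common threshold. Then
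\[
\pi^*\approx2.47,\qquad d_{12}=0.0162,\qquad h\approx(0.0988,\,0.0350),
\]
and Assumption~\ref{a:tilt} holds. Formula \eqref{e:tau2} gives $\tau\approx3.47$ for $\delta=0$ and $\tau\approx5.54$ for $\delta=0.03$.

These constants describe deep thresholds only. For the limits used in practice, Theorem~\ref{t:horizon}(2) gives the following bounds.
\begin{center}
\begin{tabular}{lccc}
\hline
Drawdown limit $1-e^{-\ell}$ & $10\%$ & $20\%$ & $30\%$\\
Interval containing $T^*$ (years) & $[0.68,0.73]$ & $[3.07,3.48]$ & $[7.85,9.68]$\\
\hline
\end{tabular}
\end{center}
Thus a $20\%$ limit against both cash and the asset can be guaranteed for three years, but not for three and a half.

\appendix
\section{Proofs}

The constants $C$ and $c_0>0$ may change from line to line. They never depend on $\ell$.

\subsection{Proof of Theorem~\ref{t:main}}\label{s:main}

Apply Theorem~\ref{t:random} with $\underline d=\overline d=d$ and $\underline h=\overline h=h$. Part (1) covers all admissible strategies, by \eqref{e:hat}. The portfolio in part (2) is a convex combination of points $(1-t)\pi^i+t\pi^*$ with $0\le t\le C\chi e^{-\ell}$. For $\chi=0$ it is always admissible. For $\chi=1$ it is admissible for large $\ell$ under Assumption~\ref{a:tilt}. \qed

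\subsection{Proof of Theorem~\ref{t:random}(1)}\label{s:lower}

Write $\hat V_{t,u}:=\hat V_u/\hat V_t$, and likewise $\hat B^i_{t,u}$. Since $\bar L^i$ is nondecreasing,
\begin{equation}\label{e:path}
\hat V_{t,u}\ge e^{X^i_t-X^i_u}\,\hat B^i_{t,u},\qquad t\le u .
\end{equation}
Let $\delta>0$ until Step 6. Let $\rho$ be the first time at which $X^i\ge\ell_i$ for some $i$. Put $\alpha:=e^{-\ell}$ and $\phi^*:=-\log\E e^{-\delta\rho}\in[0,\infty]$. Steps 1--4 show that
\begin{equation}\label{e:hit}
\alpha\phi^*\le\tau(\underline d,\delta+\overline h)+o(1),
\end{equation}
uniformly over $V$ and over all markets satisfying \eqref{e:bounds}.

\medskip\noindent\textbf{Step 1: Minimal reserves.}
Let $f_t:=\E_t[e^{-\delta(\rho-t)^+}]$, in a right-continuous version equal to $1$ for $t\ge\rho$. The process $e^{-\delta t}f_t=\E_t[e^{-\delta(\rho\vee t)}]$ is a supermartingale.

For $0\le\phi<\phi^*$, let $P_i(\phi)$ be the largest constant such that, almost surely,
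\[
e^{-X^i_t}\ge P_i(\phi)\qquad\text{for all $t$ with }f_t<e^{-\phi}.
\]
The function $P_i$ is nondecreasing. Since $f_t<1$ implies $t<\rho$, we have $P_i(\phi)\ge c_i\alpha$. Since $\E f_0<e^{-\phi}$, the event $\{f_0<e^{-\phi}\}$ has positive probability, so $P_i(\phi)\le1$.

\medskip\noindent\textbf{Step 2: A recursive inequality.}
Fix $\ve\in(0,\frac13)$, and let $a$ be the constant of Lemma~\ref{l:block}. Put
\[
s:=\ell^2,\qquad g_i:=\delta+\overline h_i+\ve,\qquad A:=\max(a+\delta,g_1,\dots,g_N).
\]
We claim that, for large $\ell$ and $As\le\phi<\phi^*$,
\begin{equation}\label{e:rec}
P_i(\phi)\ge(1-\alpha^2)P_i(\phi-g_is)+(1-2\ve)\,s\,P_i(\phi-As)\sum_j\underline d_{ij}P_j(\phi-As).
\end{equation}
Fix a rational $t\ge0$ and work on $\{f_t<e^{-\phi}\}$. For $k>0$ let
\[
\Gamma(k):=\{f_u<e^{-\phi+ks}\text{ for all }u\in[t,t+s]\}.
\]
The maximal inequality for supermartingales gives $\P_t(\Gamma(k)^c)\le e^{-(k-\delta)s}$. On $\Gamma(g_i)$, \eqref{e:path} yields
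\[
e^{-X^i_t}\hat V_{t,t+s}\ge P_i(\phi-g_is)\,\hat B^i_{t,t+s}.
\]
On $\Gamma(A)$, use \eqref{e:path} for benchmark $i$ on $[t,u]$ and for benchmark $j$ on $[u,t+s]$. As $X^j_u\ge0$, this yields
\[
e^{-X^i_t}\hat V_{t,t+s}\ge P_i(\phi-As)P_j(\phi-As)\max_{t\le u\le t+s}\hat B^i_{t,u}\hat B^j_{u,t+s}.
\]
Let $E_1,\dots,E_N$ be the disjoint events of Lemma~\ref{l:block}. Use the first inequality on $\Gamma(g_i)\cap E_i$ and the second on $\Gamma(A)\cap E_j$ for each $j\ne i$. Add them and apply $\E_t$.

We have $\E_t\hat V_{t,t+s}\le1$, and $e^{-c_0s}\le\alpha^2$ for large $\ell$. So the lemma shows that $e^{-X^i_t}$ is at least the right side of \eqref{e:rec}. By right-continuity, this holds simultaneously at all real $t$ with $f_t<e^{-\phi}$. This proves \eqref{e:rec}.

\medskip\noindent\textbf{Step 3: Comparison with the ODE.}
Let $u$ solve \eqref{e:LV} for $(\underline d,g)$, and put $v(t):=(1-\ve)\,u((1-\ve)(1-3\ve)t)$. Then
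\[
g_iv_i'=(1-3\ve)\,v_i\sum_j\underline d_{ij}v_j,
\]
and $v$ blows up at $\tau_\ve:=\tau(\underline d,g)/((1-\ve)(1-3\ve))$. Fix $t_0\in(0,\tau_\ve)$. We claim that, for large $\ell$,
\begin{equation}\label{e:comp}
P_i(\phi)\ge\alpha v_i(\alpha\phi)\qquad\text{for all $i$ and all }\phi\in[0,t_0/\alpha]\text{ with }\phi<\phi^*.
\end{equation}
For $\phi\le As$ this holds because $v_i(0)<c_i$ and $\alpha s\to0$. For larger $\phi$, insert \eqref{e:comp} at the earlier arguments in \eqref{e:rec}. Taylor's formula on $[0,t_0]$ gives
\[
P_i(\phi)\ge\alpha v_i(\alpha\phi)+\ve\alpha^2s\,v_i(\alpha\phi)\sum_j\underline d_{ij}v_j(\alpha\phi)-C\alpha^3s^2 .
\]
The second term exceeds the last for large $\ell$, uniformly in $\phi$. Induction over intervals of length $s\min_ig_i$ proves \eqref{e:comp}.

\medskip\noindent\textbf{Step 4: Explosion of the reserves.}
Let $R\ge1$. By Lemma~\ref{l:ode}, there are $t_0\in(0,\tau_\ve)$ and $i\ne j$ with $v_i(t_0),v_j(t_0)\ge R$. Put $P:=\min(P_i,P_j)$, and suppose $\phi^*>t_0/\alpha$. Then $P(t_0/\alpha)\ge R\alpha$. For large $\ell$, monotonicity and \eqref{e:rec} give
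\[
P(\phi+As)\ge P(\phi)\bigl(1+c_0sP(\phi)\bigr),\qquad t_0/\alpha\le\phi<\phi^*-As,
\]
with $c_0$ independent of $R$.

So $P$ passes from the level $2^kR\alpha$ to the level $2^{k+1}R\alpha$ in at most $1+(c_0s2^kR\alpha)^{-1}$ steps of length $As$. Since $P\le1$, the range $\phi<\phi^*$ ends before $\lceil2\ell\rceil$ doublings are complete. Therefore
\[
\alpha\phi^*\le t_0+\alpha As\lceil2\ell\rceil+\frac{2A}{c_0R}.
\]
This also holds trivially if $\phi^*\le t_0/\alpha$. Let $\ell\to\infty$, then $R\to\infty$, then $\ve\to0$. Continuity of $\tau$ in $g$ gives \eqref{e:hit}.

\medskip\noindent\textbf{Step 5: From hitting to occupation.}
Fix $\ve>0$, and let $\rho'$ be the hitting time for the thresholds $\ell_i+\ve$. Work on $\{\rho'<\infty,\ X^i_{\rho'}=\ell_i+\ve\}$ and let $u\in[0,1]$. Put $M:=\hat B^i_{\rho',\rho'+u}$.

If $X^i_{\rho'+u}\le\ell_i$, then \eqref{e:path} gives $M\le e^{-\ve}\hat V_{\rho',\rho'+u}$. Since $\E_{\rho'}M=1$ and $\E_{\rho'}M^2\le C$, it follows that
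\[
1-e^{-\ve}\le\E_{\rho'}\bigl[M;\,X^i_{\rho'+u}>\ell_i\bigr]\le C\,\P_{\rho'}\bigl(X^i_{\rho'+u}>\ell_i\bigr)^{1/2}.
\]
Squaring and integrating over $u$ gives $\J_\delta[\mathcal D]\ge c_0\E e^{-\delta\rho'}$. Now apply \eqref{e:hit} with $\ell+\ve$ in place of $\ell$, where $\ve$ is chosen so that $e^\ve\tau(\underline d,\delta+\overline h)<\theta$. This proves the assertion for $\delta>0$.

\medskip\noindent\textbf{Step 6: The long-run criterion.}
Let $\delta=0$, and choose $\delta'>0$ with $\tau(\underline d,\delta'+\overline h)<\theta$. Restarting the market at time $t$ preserves \eqref{e:bounds} and can only lower the drawdowns. Hence, for large $\ell$ and all $t$,
\[
\delta'\int_t^\infty e^{-\delta'(u-t)}\P(\mathcal D_u)\d u\ge\exp(-\theta e^\ell).
\]
The average of the left side over $t\in[0,T]$ is at most $T^{-1}\int_0^T\P(\mathcal D_u)\d u+(\delta'T)^{-1}$. Let $T\to\infty$. \qed

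\subsection{Proof of Theorem~\ref{t:random}(2)}\label{s:upper}

We use the notation of Section~\ref{s:rule}, and put $\eta:=1-\beta=\ell^{-2}$.

\medskip\noindent\textbf{Step 1: Elementary bounds and well-posedness.}
Let $k_i:=-p_i'/p_i$. By \eqref{e:y},
\begin{equation}\label{e:k}
(g_i-\ve)k_i=\ve\alpha+\sum_j\overline d_{ij}p_j,\qquad 0<p_i,k_i\le C\alpha,\qquad |p_i''|\le C\alpha^2p_i .
\end{equation}
Also $\psi'(0)=0$, $\psi'=\beta\psi+\beta^2x$ and $\psi\ge\beta^2x^2/2$. Hence
\begin{equation}\label{e:psi}
\psi''-\psi'=\beta^2-\eta\psi',\qquad \beta\psi\le\psi'\le\psi+\sqrt{2\psi}.
\end{equation}
In particular $\kappa\le C\alpha q$, which bounds the weight on $G$.

The portfolio weights are bounded smooth functions of $(X,Z)$, because $q>0$ wherever $\Psi>0$. So \eqref{e:X} and \eqref{e:Z} form an SDE in an orthant, with normal reflection and bounded coefficients. The coefficients are locally Lipschitz in the state, uniformly in $(t,\omega)$. This SDE has a unique strong solution. By Skorokhod's lemma, $X^i$ is the drawdown of the resulting wealth.

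\medskip\noindent\textbf{Step 2: The potential never exceeds one.}
Work on $\{\Psi\ge1\}$, where $\xi=\sum_iq_i\xi_i/(q+\chi\kappa)$. Write $e_i:=|\xi_i-\xi|$, and note that
\[
\d Z=\chi\xi^\top(\d W-\xi\d t)+\bigl(\delta-\ve+\tfrac\chi2|\xi|^2\bigr)\d t+\d\Lambda .
\]
In It\^o's formula for $\Psi$, the coefficient of $\d W-\xi\d t$ is
\[
\sum_iq_i(\xi_i-\xi)-\chi\kappa\xi=0 .
\]
The terms in $\d\bar L^i$ vanish because $\psi'(0)=0$. By \eqref{e:psi}, we are left with $\d\Psi=H\d t-\kappa\d\Lambda$, where
\begin{align*}
H={}&\frac{\beta^2}2\sum_jp_je_j^2-\frac\eta2\sum_iq_ie_i^2-\kappa\bigl(\delta-\ve+\tfrac\chi2|\xi|^2\bigr)\\
&-\chi\sum_ik_iq_i\,\xi^\top(\xi_i-\xi)+\frac\chi2|\xi|^2\sum_ip_i''\,\psi(X^i).
\end{align*}
By \eqref{e:k} and \eqref{e:psi},
\[
|q_i-p_i\psi(X^i)|\le\eta\Psi+\sqrt{2p_i\Psi}\le(\eta+C\sqrt\alpha)\Psi .
\]
Put $w_i:=q_i/q$. Uniformly on $\{\Psi\ge1\}$, it follows that
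\[
q=(1+o(1))\Psi\ge1-o(1),\qquad \kappa/q=\sum_iw_ik_i+o(\alpha).
\]
All volatilities are bounded, so for all $i$ and $j$,
\[
\tfrac12e_j^2\le\overline d_{ij}+Ce_i,\qquad \tfrac12|\xi|^2\ge\underline h_i-Ce_i .
\]
Average the first bound over $i$ with the weights $w_i$, and insert everything into $H$. This gives
\[
\frac Hq\le\sum_iw_i\Bigl[\sum_j\overline d_{ij}p_j-(g_i-\ve)k_i+C\alpha e_i-\frac\eta2e_i^2\Bigr]+o(\alpha)
\le-\ve\alpha+\frac{C^2\alpha^2}{2\eta}+o(\alpha).
\]
Since $\alpha/\eta\to0$, we have $H<0$ for large $\ell$. Thus $((\Psi-1)^+)^3$ is nonincreasing. It starts at zero, so $\Psi_t\le1$ for all $t$.

\medskip\noindent\textbf{Step 3: A breach requires a large clock.}
If $Z_t\le\theta'e^\ell$, then $p_i(Z_t)\ge(1+\ve)c_i\alpha$. Step 2 then gives $\psi(X^i_t)\le e^{\ell_i}/(1+\ve)$. On the other hand $\psi(\ell_i)\sim e^{\ell_i}$, because $\eta\ell\to0$. So, for large $\ell$,
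\begin{equation}\label{e:incl}
\mathcal D_t\subset\{Z_t>\theta'e^\ell\}\qquad\text{for all }t .
\end{equation}

\noindent\textbf{Step 4: The tail of the clock.}
Let $f(z):=e^z-z$, so that $f\ge0$ and $f'(0)=0$. The drift of $e^{-\delta t}f(Z_t)$ is
\[
e^{-\delta t}\bigl[(\delta-\ve)(e^{Z_t}-1)+\tfrac\chi2|\xi|^2-\delta f(Z_t)\bigr]\le e^{-\delta t}\bigl(C-\tfrac\ve2e^{Z_t}\bigr).
\]
After localization we obtain
\[
\int_0^Te^{-\delta t}\,\E e^{Z_t}\d t\le C+C\int_0^Te^{-\delta t}\d t .
\]
By Markov's inequality and \eqref{e:incl}, $\J_\delta[\mathcal D]\le C\exp(-\theta'e^\ell)$, for $\delta>0$ and for $\delta=0$. Since $\theta'>\theta$, the assertion follows. \qed

\subsection{Proof of Theorem~\ref{t:nonrep}}\label{s:nonrep}

When $i$ is fixed, we write $\gamma=\gamma_i$.

\medskip\noindent\textbf{Step 1: The single-benchmark lower bound.}
Let $\mathcal Lf:=\frac12|a_i(\pi)|^2f''-b_i(\pi)f'$. By \eqref{e:gamma}, $\frac12\gamma^2|a_i|^2-\gamma b_i\ge\delta$ on $K$. For every $\pi\in K$ and $x\ge0$, this gives
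\[
(\mathcal L-\delta)e^{\gamma x}\ge0,\qquad \mathcal L(e^{\gamma x}-\gamma x)\ge\tfrac12\gamma^2|a_i|^2\ge c_0 .
\]
Multiply both functions by a cutoff that equals $1$ on $[0,\ell]$ and $0$ on $[\ell+1,\infty)$. They become bounded, and their derivatives at $0$ remain nonnegative. The two inequalities persist up to an error $Ce^{\gamma\ell}\mathbf 1_{\{x>\ell\}}$.

Apply It\^o's formula along $X^i$, using the first function (discounted) if $\delta>0$ and the second if $\delta=0$. In both cases $\J_\delta[X^i>\ell]\ge c_0e^{-\gamma\ell}$ for every strategy.

\medskip\noindent\textbf{Step 2: The strategy.}
Let $F^i$ be the wealth of a maximizer in \eqref{e:gamma}, with $F^i_0=B^i_0$. Put
\[
D^i:=\log(B^i/F^i),\qquad Y^i_t:=D^i_t-\min_{s\le t}D^i_s,\qquad \ve_k:=\ve\bigl(1+\max_jY^j_k\bigr)^{-2},
\]
where $\ve\in(0,\frac12]$ is small. Split the capital equally among the funds $F^i$. At each integer time $k\ge1$, withdraw the fraction $\ve_k$ from every fund and redistribute the total equally. This strategy is admissible because $K$ is convex.

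Fix $i$, drop it from the notation, and define
\[
A_t:=2\ve\sum_{1\le k\le t}(1+Y_k)^{-2},\qquad R_t:=D_t+A_t .
\]
Just after time $k$, fund $i$ holds at least $\ve_kV_k/N$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we get
\begin{equation}\label{e:loss}
L_k-L_t\le\log(N/\ve_k)+R^{(k)}_{t-k},\qquad t\ge k .
\end{equation}
Here $R^{(k)}$ is built like $R$ from the increments of $D$ after time $k$; we used that restarting $Y$ at time $k$ lowers it. The process $R^{(k)}$ is a copy of $R$ independent of $\mathcal F_k$.

\medskip\noindent\textbf{Step 3: An occupation estimate.}
We claim that, for small $\ve$,
\begin{equation}\label{e:green}
\int_0^\infty e^{-\delta t}\P(R_t>y)\d t\le Ce^{-\gamma y}\qquad\text{for all }y\in\R .
\end{equation}
On the path space of $D$, let $\Q$ have density process $e^{\gamma D_t-\delta t}$. Under $\Q$, $D$ is a Brownian motion with drift $(b^2+2\delta|a|^2)^{1/2}>0$, where $a$ and $b$ are evaluated at the maximizer. Its Green density is bounded. Hence
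\[
I(y):=\int_0^\infty e^{-\gamma D_t}\mathbf 1_{\{D_t>y\}}\d t
\]
has mean at most $Ce^{-\gamma y}$ from every starting point. The Markov property gives $\E_\Q I(y)^2\le Ce^{-2\gamma y}$.

Next, $Y_{k'}\ge(D_{k'}-D_k)^+$ for $k'\ge k$. So the conditional $\Q$-expectation of $\sum_{k'\ge k}(1+Y_{k'})^{-2}$ at time $k$ is at most $C$. Expanding powers gives $\E_\Q A_\infty^p\le p!\,(C\ve)^p$ for $p\in\mathbb N$. For small $\ve$, therefore, $\Q(A_\infty\ge j-1)\le Ce^{-4\gamma j}$.

The left side of \eqref{e:green} is at most $\sum_{j\ge1}\E_\Q[I(y-j);A_\infty\ge j-1]$. The Cauchy--Schwarz inequality now proves the claim.

\medskip\noindent\textbf{Step 4: Conclusion.}
Let $\omega_k$ be the oscillation of $L$ on $[k-1,k]$. Each of its exponential moments is bounded in $k$. If $X_t>\ell$, then $L_s-L_t>\ell$ for some $s\le t$, say $s\in[k-1,k)$. Either $t\le k$ and $\omega_k>\ell$, or $t>k$ and $\omega_k+L_k-L_t>\ell$. By \eqref{e:loss} and \eqref{e:green},
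\[
\int_0^Te^{-\delta t}\P(X_t>\ell)\d t\le Ce^{-\gamma\ell}\sum_{1\le k\le T+1}e^{-\delta k}\,\E\bigl[e^{\gamma\omega_k}\ve_k^{-\gamma}\bigr].
\]
The expectations grow at most polynomially in $k$. If $\delta=0$ they are bounded, since every $D^j$ then has negative drift. In both cases $\J_\delta[X>\ell]\le Ce^{-\gamma\ell}$. The last assertion of the theorem follows by a union bound. \qed

\subsection{Proof of Theorem~\ref{t:horizon}}\label{s:horizon}

\noindent(1) A strategy that respects all limits up to $T$ has $\J_\delta[\mathcal D]\le e^{-\delta T}$ for $\delta>0$. Theorem~\ref{t:random}(1) and Lemma~\ref{l:ode} give
\[
\limsup_{\ell\to\infty}e^{-\ell}T^*\le\tau(d,\delta+h)/\delta=\tau(d,\mathbf 1+h/\delta).
\]
The right side tends to $\tau(d,\mathbf 1)$ as $\delta\to\infty$.

Conversely, use the rule of Section~\ref{s:rule} with $\chi=0$ and $\delta=1$. Then $Z_t\le t$. So \eqref{e:incl} gives $T^*\ge\theta'e^\ell$ for any $\theta'<\tau(d,\mathbf 1)$ and large $\ell$.

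Theorem~\ref{t:random}(1), with any positive $\overline h\ge h$, also gives $U_\delta>0$ for large $\ell$. Monotonicity extends $T^*<\infty$ and $U_\delta>0$ to all thresholds.

\medskip\noindent(2) We use the following theorem of Gage~\cite{Ga}; see also \cite{GL} and \cite[Chapter 3]{CZ}.

\begin{quote}
Let $\Phi$ be smooth, positive and even on the unit circle. A smooth closed convex plane curve with positive curvature $\varkappa$ has a unique smooth evolution with inward normal velocity $\Phi(\nu)\varkappa$, where $\nu$ is the outer normal. The curvature stays positive, and the curve shrinks to a point in finite time.
\end{quote}
The enclosed area decreases at the rate $\int\Phi$, the integral being over the unit circle. So the extinction time is $S=\text{area}/\int\Phi$.

\medskip\noindent\textbf{Step 1: The level-set function.}
Take $\Phi$ and the initial curve symmetric in both axes. Define $F:=S-t$ on the curve at time $t$, and $F(0):=0$. Then $F$ is even in each variable and continuous. Away from $0$ it is smooth, with $\nabla F=\nu/(\Phi\varkappa)$.

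Subscripts on $F$ denote derivatives. In the closed positive quadrant minus the origin, we have $F_i\ge0$, $F_1+F_2>0$, and $F_i=0$ where $x_i=0$. The formula for the curvature of a level set gives
\begin{equation}\label{e:curv}
\frac{F_{11}F_2^2-2F_{12}F_1F_2+F_{22}F_1^2}{(F_1+F_2)^2}=\frac{\Phi_0(\nu)}{\Phi(\nu)},\qquad \Phi_0(\nu):=\frac1{(|\nu_1|+|\nu_2|)^2}.
\end{equation}
Note that $\int\Phi_0=4$. Put $w:=F_1/(F_1+F_2)$.

\medskip\noindent\textbf{Step 2: The lower bound.}
Take $\Phi\ge\Phi_0$, and an initial curve inside $[-\ell_1,\ell_1]\times[-\ell_2,\ell_2]$. Fix $\ve\in(0,S)$. Extend $w$ from $\{\ve\le F\le S\}$ to a Lipschitz $[0,1]$-valued function on the quadrant. Hold the fraction $w(X)$ in $B^1$ and the rest in $B^2$. With $R:=\log(B^1/B^2)$,
\begin{align*}
\d X^1&=(1-w)\d R-w(1-w)d_{12}\d t+\d\bar L^1,\\
\d X^2&=-w\d R-w(1-w)d_{12}\d t+\d\bar L^2 .
\end{align*}
This system has a unique strong solution. On $\{\ve\le F<S\}$, the terms in $\d R$ cancel in $\d F(X)$, and the reflection terms vanish. Hence \eqref{e:curv} gives $\d F(X)\le d_{12}\d t$ there.

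So $F(X_t)\le\ve+d_{12}t$ until $X$ reaches the initial curve, and $d_{12}T^*\ge S-\ve$. Let $\ve\to0$, let $\Phi\to\Phi_0$ uniformly, and let the curve approach the rectangle. This gives $d_{12}T^*\ge\ell_1\ell_2$.

\medskip\noindent\textbf{Step 3: Reduction for the upper bound.}
Suppose a strategy respects both limits up to $T>0$, and put $x:=d_{12}T$. Let $\xi_0:=(\xi_1+\xi_2)/2$. Pass to the equivalent measure on $\mathcal F_T$ under which $\bar W_t:=W_t-\xi_0t$ is a Brownian motion. By \eqref{e:hat},
\[
-\d L^i=(\xi_i-\xi)^\top\d\bar W+\bigl(\tfrac12|\xi-\xi_0|^2-\tfrac14d_{12}\bigr)\d t .
\]
So the reflected processes $Y^i_t:=\max_{u\le t}\int_u^t(\xi_i-\xi)^\top\d\bar W$ satisfy $Y^i_t\le\ell_i+x/4$ on $[0,T]$.

Take $\Phi\le\Phi_0/(1+\ve)$, and an initial curve surrounding the centred rectangle with half-sides $\ell_i+x/4$. Let $\zeta:=w(Y)\xi_1+(1-w(Y))\xi_2-\xi$. For any $f_0>0$, on $\{F(Y)\ge f_0\}$, the martingale part of $\d F(Y)$ is $(F_1+F_2)\zeta^\top\d\bar W$. By \eqref{e:curv}, its drift is at least
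\[
(1+\ve)d_{12}-C|\zeta|-C|\zeta|^2 .
\]
Moreover, $F_1+F_2$ is bounded away from zero there. Hence, for large $k$, the process $\exp\{k(F(Y_t)-d_{12}t)\}$ has nonnegative drift on this set.

\medskip\noindent\textbf{Step 4: The upper bound.}
Fix $t_0\in(0,T)$. The bounded process $|Y|^2$ has drift $\sum_i|\xi_i-\xi|^2\ge d_{12}$. So, for some $f_0>0$, the event $\{F(Y_{t_0})>2f_0\}$ has positive probability. On this event consider
\[
\exp\bigl\{k\bigl(F(Y_t)-d_{12}(t-t_0)\bigr)\bigr\},\qquad t\ge t_0,
\]
stopped at $T$ or when $F(Y)$ falls to $f_0$. It is a bounded submartingale, so its final value exceeds $e^{2kf_0}$ with positive probability. In that case it was not stopped at the level $f_0$, and $S\ge F(Y_T)\ge d_{12}(T-t_0)$.

Let $t_0\to0$. Then let $\ve\to0$ and $\Phi\to\Phi_0$, and let the curve approach the rectangle. We obtain
\begin{equation}\label{e:quad}
x\le(\ell_1+x/4)(\ell_2+x/4).
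\end{equation}
The attainable values of $x$ form an interval starting at $0$. Hence $x$ is at most the smaller root of $x=(\ell_++x/4)^2$, which is
\[
x_+:=\Bigl(\frac{2\ell_+}{1+\sqrt{1-\ell_+}}\Bigr)^2 .
\]
Finally, \eqref{e:quad} gives $\ell_1\ell_2\ge x(1-\ell_+/2-x_+/16)=x\,\ell_+^2/x_+$, as required. \qed

\section{The Blow-Up Time and a Lookback Estimate}

\begin{lem}\label{l:ode}
Let $N\ge2$. Then $0<\tau(d,g)<\infty$, and at least two components of the solution of \eqref{e:LV} tend to infinity. The map $g\mapsto\tau(d,g)$ is nondecreasing, homogeneous of degree one and continuous. For $N=2$, formula \eqref{e:tau2} holds.
\end{lem}

\begin{proof}
All components increase, and $z:=\min(u_1,u_2)$ satisfies $z'\ge c_0z^2$ almost everywhere. So $\tau<\infty$. If only $u_i$ were unbounded, then $u_i'/u_i$ would be bounded because $d_{ii}=0$, a contradiction.

Monotonicity follows from the comparison principle for cooperative systems, and homogeneity from rescaling time. Together they imply continuity.

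For $N=2$, the function $z:=g_1(u_1-c_1)=g_2(u_2-c_2)$ solves
\[
g_1g_2z'=d_{12}(z+c_1g_1)(z+c_2g_2).
\]
Separating variables gives \eqref{e:tau2}.
\end{proof}

\begin{lem}\label{l:block}
Assume \eqref{e:bounds} and let $\ve\in(0,\frac13)$. There are $a,c_0,s_0>0$, depending only on $\ve$ and the bounds, with the following property. For all $t\ge0$ and $s\ge s_0$ there are disjoint events $E_1,\dots,E_N$ such that, for every event $\Gamma$ and all $i\ne j$:
\begin{itemize}
\item[\rm(i)] on $\{\P_t(\Gamma^c)\le e^{-(\overline h_i+\ve)s}\}$,
\[
\E_t\bigl[\hat B^i_{t,t+s};\,\Gamma\cap E_i\bigr]\ge1-e^{-c_0s};
\]
\item[\rm(ii)] on $\{\P_t(\Gamma^c)\le e^{-as}\}$,
\[
\E_t\Bigl[\max_{t\le u\le t+s}\hat B^i_{t,u}\hat B^j_{u,t+s};\,\Gamma\cap E_j\Bigr]\ge(1-2\ve)\,\underline d_{ij}\,s .
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $t':=t+(1-\ve)s$ and
\[
E_j:=\{\hat B^j_{t',t+s}>\hat B^k_{t',t+s}\text{ for all }k\ne j\}.
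\]
The process $(\hat B^j\hat B^k)^{1/2}$ is a martingale times $\exp(-\frac18\int|\xi_j-\xi_k|^2\d u)$. Hence, for large $s$,
\begin{equation}\label{e:sep}
\E_{t'}\bigl[\hat B^j_{t',t+s};E_j^c\bigr]\le\sum_{k\ne j}\E_{t'}\bigl[(\hat B^j_{t',t+s}\hat B^k_{t',t+s})^{1/2}\bigr]\le e^{-c_0s}.
\end{equation}

(i) Write $b:=\hat B^i_{t,t+s}$ and $x:=e^{(\overline h_i+\ve/2)s}$. For $p>0$ we have $\E_tb^{1+p}\le e^{p(1+p)\overline h_is}$. So
\[
\E_t[b;\Gamma^c]\le x\,\P_t(\Gamma^c)+x^{-p}\,\E_tb^{1+p}\le e^{-\ve s/2}+e^{-p(\ve/2-p\overline h_i)s}.
\]
Take $p$ small, combine this with \eqref{e:sep} and $\E_tb=1$, and decrease $c_0$.

(ii) Let $\E^j_t$ denote conditional expectation under the measure with density $\hat B^j_{t,t+s}$. Under this measure, $M_u:=\hat B^i_{t,u}/\hat B^j_{t,u}$ is a continuous martingale with moments of all orders. Let $\bar M$ be its running maximum from time $t$. Then $\d(M\log\bar M)=\log\bar M\d M+\d\bar M$, so
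\[
\E^j_t\bar M_{t'}=1+\E^j_t[M_{t'}\log\bar M_{t'}]\ge\E^i_t\log M_{t'}
=\E^i_t\int_t^{t'}\tfrac12|\xi_i-\xi_j|^2\d u\ge(1-\ve)\,\underline d_{ij}\,s .
\]
The maximum in (ii) is at least $H:=\bar M_{t'}\hat B^j_{t,t+s}$. Conditioning at $t'$ and using \eqref{e:sep} gives
\[
\E_t[H;E_j]\ge(1-e^{-c_0s})(1-\ve)\,\underline d_{ij}\,s .
\]
By the Cauchy--Schwarz and Doob inequalities, there is a constant $a$ such that $\E_tH^2\le e^{as}$ for $s\ge1$. Hence $\E_t[H;\Gamma^c]\le1$ on the set in question, and (ii) follows for large $s$.
\end{proof}

\end{document}
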